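\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\bf Subanalyticity of the value function of affine control systems
in the presence of abnormal minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
\noindent The value function $S$ of an analytic affine system with quadratic
cost is known to be continuous and subanalytic when no minimizer is abnormal.
We prove that this remains true for two classes of abnormal minimizers. In the
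second class the Hessian of the end-point mapping may vanish, and $S$ need not
be Lipschitz. Conversely, a nonzero semidefinite Hessian at a unique
nondegenerate minimizer always destroys subanalyticity. This gives necessary
and sufficient conditions, for any number of inputs. As an application we
characterize the generic sub-Riemannian distances of rank $m\geq3$ on $\R^n$
that are subanalytic at the origin. Subanalyticity fails generically for
$n\geq m(3m-1)/2$. The previous bound was cubic in $m$, and the new one is
optimal up to $m-1$.
\end{abstract}

\paragraph{Key words:} value function, subanalytic sets, abnormal minimizers,
second variation, homogeneous approximation, sub-Riemannian distance.

\section{Introduction}
Let $f_0,\dots,f_m$ be analytic vector fields on an open subset of $\R^n$
containing $0$, and fix $T>0$. We study the \emph{affine system with quadratic
cost}
\begin{equation}\label{sys}
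\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad x(0)=0,\qquad
C(u)=\|u\|^2=\int_0^T\sum_{i=1}^m u_i^2\,dt .
\end{equation}
A control $u\in L^2=L^2([0,T],\R^m)$ is \emph{admissible} if its trajectory
exists on $[0,T]$, and then $E(u)$ denotes the end-point. It is
\emph{abnormal} if $dE(u)$ is not onto, and \emph{regular} otherwise. The
\emph{value function} is $S(x)=\inf\{C(u): E(u)=x\}\in[0,+\infty]$, and a
\emph{minimizer} is a control realizing this infimum. We write
$Acc(T)=\{S<\infty\}$, $M_r(T)=\{S=r\}$ and $M_{\leq r}(T)=\{S\leq r\}$.

Tr\'elat \cite{T} proved that $S$ is continuous and subanalytic on a compact
subanalytic set $K\subset M_{\leq r}(T)$, provided the controls of cost at most
$r$ are admissible and no abnormal minimizer ends in $K$. This extended
sub-Riemannian results ($f_0=0$) from \cite{Ag,AS99,J}. The genericity of the
hypothesis is studied in \cite{CJT}. The strongest criterion we know of is the
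sub-Riemannian one of Agrachev and Gauthier \cite{AG}. It tolerates abnormal
minimizers whose Hessians have \emph{infinite index}, as happens when the Goh
condition or the generalized Legendre condition fails. Related conditions are
used in \cite{AL} for Lipschitz regularity, and in \cite{RR} for the study of
small balls. On the negative side, the loss of subanalyticity was found by
explicit computation in the Martinet case \cite{ABCK,BT} and in a planar
example \cite{T}. It was then transferred to structures whose nilpotent
approximation has a Martinet quotient \cite{AG}; see also \cite[\S1.9]{BR}.

Our main result, Theorem \ref{main}, gives the conclusion of \cite{T} as soon
as each minimizer satisfies one of two conditions. Condition $(I)$ asks that
the index of the Hessians be at least the corank. It is familiar from the
theory of abnormal extremals \cite{AS96,Ar}. Condition $(H)$ bears on a
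homogeneous approximation along the minimizer. It covers minimizers whose
Hessian is zero, near which the Lagrange multipliers are unbounded and $S$ is
not Lipschitz.

Theorem \ref{conv} is a converse: at a unique nondegenerate minimizer, a
nonzero semidefinite Hessian prevents $S$ from being subanalytic. No
integrability and no strong Legendre condition are needed. When no Hessian is
zero, the two theorems decide the question at such minimizers in corank one,
and along short normal extremals in every corank (Corollaries \ref{corank1} and
\ref{short}). The converse does not treat strictly abnormal minimizers.

For a generic sub-Riemannian structure of rank $m$, it is proved in \cite{AG}
that the germ of the distance at the origin is subanalytic if $n\leq m^2-m+1$,
and is not if $n\geq(m-1)(\frac{m^2}3+\frac{5m}6+1)$. Borza and Rizzi remark
that the last bound is not sharp \cite[Remark 1.20]{BR}. For $m\geq 3$ we give
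an algebraic criterion valid in every dimension (Theorem \ref{generic}). It
shows that the first bound is optimal, that the second can be replaced by
$m(3m-1)/2$, and that in between there is a range where both behaviours are
stable.

As in \cite{Ag,T}, subanalyticity will come from a bound on Lagrange
multipliers. Under $(H)$ this bound holds only after each minimizer has been
rescaled by its distance to a family of reference controls. This extends the
use of the nilpotent approximation at the origin in \cite{AG}, and relies on
graded approximations along a trajectory as in \cite{BS}. For the converse we
extract from $S$ a matrix element of the resolvent of the Hessian. If $S$ is
subanalytic, this meromorphic function has finitely many poles, whereas the
Hessian has infinitely many eigenvalues.

Section 2 collects definitions and standard facts. Section 3 studies the
end-point mapping near an abnormal control. The main theorem is proved in
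Section 4. Section 5 contains the converse and the application to
sub-Riemannian geometry.

\section{Preliminaries}
\subsection{Subanalytic sets}
We say that $S$ is \emph{subanalytic near} $\bar x$ if its graph over
$B\cap Acc(T)$ is subanalytic in $\R^n\times\R$ for some closed ball $B$
centered at $\bar x$. A subset of $\R^N$ is \emph{definable} if it is
subanalytic in the projective space, and a function is definable if its graph
is. We use the following facts \cite{D,DM}.
\begin{itemize}
\item[(S1)] Bounded subanalytic subsets of $\R^N$ are definable. Analytic
images of compact subanalytic sets are subanalytic. A set described by a first
order formula involving definable sets is definable. In particular, infima and
limits of definable families are definable.
\item[(S2)] If $\mu:(0,\infty)\to\R$ is definable, there is an integer
$q\geq1$ such that, for large $\tau$, $\mu(\tau^q)$ is the sum of a convergent
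Laurent series in $\tau$.
\end{itemize}

\subsection{Hessians}
Let $F$ be a smooth map from an open subset of $L^2$ to $\R^n$. The
\emph{corank} of $v$ is the codimension of $\im dF(v)$. An \emph{abnormal
multiplier} of $v$ is a covector $\psi\neq0$ with $\psi\,dF(v)=0$. Its
\emph{Hessian} is the quadratic form
$$Q_\psi(w)=\tfrac12\,\psi\,d^2F(v)(w,w),\qquad w\in\ker dF(v),$$
which does not depend on the coordinates of the target. The \emph{index} of a
quadratic form is the supremum of the dimensions of the subspaces on which it
is negative definite.

\begin{defi}
The control $v$ satisfies \emph{condition $(I)$} for $F$ if, for each abnormal
multiplier $\psi$, the index of $Q_\psi$ is at least the corank of $v$.
\end{defi}

Regular controls satisfy $(I)$. In corank one, $(I)$ means that $Q_\psi$ takes
both signs.

\subsection{Families of problems and normal extremals}
We shall meet problems depending on time and on a finite dimensional parameter
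$\theta$:
\begin{equation}\label{fam}
\begin{gathered}
\dot q=X_0(\theta,t,q)+\sum_i v_iX_i(\theta,t,q),\quad q(0)=0,\qquad
F_\theta(v)=q(T),\\
c_\theta(v)=\|v\|^2+\int_0^T\sum_i v_i\,b_i(\theta,t,q)\,dt .
\end{gathered}
\end{equation}
Here the $X_i$ and $b_i$ are analytic on an open set. The set $\mathcal D$ of
admissible pairs $(\theta,v)$ is open, and $F$, $c$ are smooth on it. Moreover:
\begin{itemize}
\item[(W)] If $(\theta,v)\in\mathcal D$, $\theta_k\to\theta$ and $v_k\wto v$
weakly, then $(\theta_k,v_k)\in\mathcal D$ for large $k$. The values at
$(\theta_k,v_k)$ of $F$, of $c-\|\cdot\|^2$ and of their differentials in $v$
converge in norm to their values at $(\theta,v)$.
\end{itemize}
This is the standard Gronwall argument of \cite[\S3]{T}, applied after adding
$t$ and the integral in $c_\theta$ to the state variables.

A control $v$ is \emph{normal}, with \emph{normal multiplier} $p$, if
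$dc_\theta(v)=p\,dF_\theta(v)$. It may be abnormal as well. By the maximum
principle, this equation means that $v_i=\frac12(\ip{p(t)}{X_i}-b_i)$, where
$(q(t),p(t))$ is a trajectory of the Hamiltonian
\begin{equation}\label{ham}
\ip p{X_0}+\tfrac14\sum_i\big(\ip p{X_i}-b_i\big)^2
\end{equation}
with $q(0)=0$ and $p(T)=p$. In particular normal controls are analytic in $t$.
The next lemma is the argument of \cite{Ag,T}.

\begin{lem}\label{bounded}
Assume $\mathcal D$ contains $\mathcal B=\{|\theta|\leq\delta,\ \|v\|\leq R\}$,
and let $\Lambda>0$. There is a compact subanalytic set $\Gamma$ of triples
$(\theta,F_\theta(v),c_\theta(v))$, with $(\theta,v)\in\mathcal D$, which
contains the triple of each $(\theta,v)\in\mathcal B$ having a normal
multiplier of norm at most $\Lambda$.
\end{lem}

\begin{proof}
Let $\mathcal O$ be the open set of $(\theta,x,p)$ for which the trajectory of
(\ref{ham}) ending at $(x,p)$ exists on $[0,T]$. Its initial point $q(0)$ and
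its cost are analytic on $\mathcal O$. By (W), the points
$(\theta,F_\theta(v),p)$ with $(\theta,v)\in\mathcal B$, $|p|\leq\Lambda$ and
$dc_\theta(v)=p\,dF_\theta(v)$ form a compact subset of $\mathcal O$. Cover it
by finitely many closed balls in $\mathcal O$, intersect their union with
$\{q(0)=0\}$, and take the image under
$(\theta,x,p)\mapsto(\theta,x,\text{cost})$.
\end{proof}

\section{The end-point mapping near an abnormal control}
\subsection{Consequences of the index condition}
In this subsection $\bar v$ satisfies $(I)$ for the map $F_0$ of a family
(\ref{fam}). We use penalization, in the spirit of \cite{Ar}.

\begin{lem}\label{exact}
Let $(\theta_k,w_k)\to(0,\bar v)$, $\Lambda_k\to+\infty$ and $x_k\in\R^n$.
Assume that $w_k$ is a local minimum of $h_k+\Lambda_k|F_{\theta_k}-x_k|$,
where $h_k$ is $C^2$ and $dh_k(w_k)$, $d^2h_k(w_k)$ are bounded. Then
$F_{\theta_k}(w_k)=x_k$ for large $k$.
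\end{lem}

\begin{proof}
Otherwise, along a subsequence, $F_{\theta_k}(w_k)-x_k$ is nonzero and its
direction $\psi_k$ tends to a unit vector $\psi$. Put
$L_k=dF_{\theta_k}(w_k)$. We have $\psi_kL_k=-dh_k(w_k)/\Lambda_k\to0$, so
$\psi$ is an abnormal multiplier of $\bar v$. Let $\nu$ be the corank of
$\bar v$. Choose $U\subset\ker dF_0(\bar v)$ of dimension $\nu$ on which
$Q_\psi$ is negative definite, and a complement $U'$ of $\ker dF_0(\bar v)$.

The space $U\oplus U'$ has dimension $n$. It therefore contains a unit vector
$e_k$ with $L_ke_k\in\R\psi_k$, and we may assume $e_k\to e$. Since
$|L_ke_k|=|\psi_kL_ke_k|\to0$, we get $e\in U$. The second differential of the
Euclidean norm vanishes in the radial direction, so the second order condition
at $w_k$ reads
$$\psi_k\,d^2F_{\theta_k}(w_k)(e_k,e_k)\geq-d^2h_k(w_k)(e_k,e_k)/\Lambda_k .$$
In the limit $Q_\psi(e)\geq0$, a contradiction.
\end{proof}

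\begin{prop}\label{index}
Let $\theta_k\to0$.
\begin{enumerate}
\item[(i)] If $x_k\to F_0(\bar v)$, there are $w_k\to\bar v$ with
$F_{\theta_k}(w_k)=x_k$ for large $k$.
\item[(ii)] Let $v_k\to\bar v$. Assume that $v_k$ minimizes $c_{\theta_k}$ on
its fibre of $F_{\theta_k}$, and that $\bar v$ minimizes $c_0$ on its fibre of
$F_0$. Then, for large $k$, the $v_k$ have normal multipliers forming a bounded
sequence.
\end{enumerate}
\end{prop}

\begin{proof}
Fix a closed ball $B$ centered at $\bar v$, admissible for all small $\theta$.
The minima on $B$ considered below exist by (W).

(i) Choose $\Lambda_k\to\infty$ with
$\Lambda_k|F_{\theta_k}(\bar v)-x_k|\to0$, and let $w_k$ minimize
$\|w-\bar v\|^2+\Lambda_k|F_{\theta_k}(w)-x_k|$ on $B$. Comparison with
$\bar v$ gives $w_k\to\bar v$, and Lemma \ref{exact} applies.

(ii) If not, after extraction $v_k$ has no normal multiplier of norm at most
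$k$. Let $w_k$ minimize on $B$ the function
$$c_{\theta_k}(w)+\|w-v_k\|^2+k\,|F_{\theta_k}(w)-F_{\theta_k}(v_k)| .$$
The minimum is at most $c_{\theta_k}(v_k)$, which tends to $c_0(\bar v)$. We
may assume $w_k\wto w$. By (W), $F_0(w)=F_0(\bar v)$ and
$$c_0(w)+\limsup\|w_k-v_k\|^2\leq c_0(\bar v)\leq c_0(w).$$
So $w_k\to\bar v$. For large $k$, Lemma \ref{exact} puts $w_k$ in the fibre of
$v_k$, and the minimality of $v_k$ forces $w_k=v_k$. The first order condition
at $v_k$ is then $|dc_{\theta_k}(v_k)e|\leq k|dF_{\theta_k}(v_k)e|$ for all
$e\in L^2$. It provides a normal multiplier of norm at most $k$, a
contradiction.
\end{proof}

\subsection{Second variation along a normal control}\label{second}
Let $\hat u$ be a normal control of (\ref{sys}), with initial covector $p$.
Denote by $P^t$ the flow of (\ref{sys}) under $\hat u$ from time $0$ to time
$t$. The fields $g_i^t=(P^t)^*f_i$ are analytic in $(t,q)$ near
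$[0,T]\times\{0\}$. Write $g_w^t=\sum_iw_i(t)g_i^t$. The substitution
$u=\hat u+w$, $x(t)=P^t(q(t))$ turns (\ref{sys}) into
$$\dot q=g_w^t(q),\qquad q(0)=0 .$$
The differential of $w\mapsto q(T)$ at $0$ is $Lw=\int_0^Tg_w^t(0)\,dt$. We put
$N=\ker L$. Normality reads $2\hat u_i(t)=\ip p{g_i^t(0)}$. Hence, in any
coordinates centered at $0$,
\begin{equation}\label{cost}
C(\hat u+w)=C(\hat u)+\ip p{q(T)}+\|w\|^2
+\int_0^T\ip p{g_w^t(0)-g_w^t(q(t))}\,dt .
\end{equation}

For a smooth function $\chi$, the quadratic term in the Taylor expansion of
$w\mapsto\chi(q(T))$ is
$$Q^\chi(w)=\iint_{\sigma<t}(g_w^\sigma g_w^t\chi)(0)\,d\sigma\,dt .$$
Its kernel is bounded, so it is given by a compact operator. For a covector
$\eta$ we define the Volterra operator
$$(K_\eta w)_i(t)=\int_t^T\ip\eta{[g_i^t,g_w^\sigma](0)}\,d\sigma .$$

\begin{lem}\label{volterra}
\begin{enumerate}
\item[(i)] If $w\in N$ and $w'\in L^2$, the polar form of $Q^\chi$ satisfies
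$2Q^\chi(w,w')=\ip{K_\eta w}{w'}$, where $\eta=d\chi(0)$.
\item[(ii)] Let $\psi$ be an abnormal multiplier. If $\psi$ annihilates all
the vectors $[g_i^t,g_j^\sigma](0)$, then $Q_\psi=0$. Otherwise $Q_\psi$ has
infinite rank.
\end{enumerate}
\end{lem}

\begin{proof}
(i) With all functions evaluated at $0$,
$$2Q^\chi(w,w')=\int_0^T\!\!\Big(\int_0^tg_w^\sigma g_{w'}^t\chi\,d\sigma
+\int_t^Tg_{w'}^tg_w^\sigma\chi\,d\sigma\Big)dt .$$
Since $Lw=0$, the first inner integral equals
$-\int_t^Tg_w^\sigma g_{w'}^t\chi\,d\sigma$.

(ii) The first assertion follows from (i). In the other case the kernel of
$K_\psi$ is analytic and nonzero, so it vanishes on no open set. For every
interval $J\subset[0,T]$ there is thus a $w$ supported in $J$ such that
$K_\psi w$ is nonzero on $J$. It vanishes to the right of $J$. Disjoint
intervals give independent images, so $K_\psi$ has infinite rank. So does its
compression to $N$, which has finite codimension.
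\end{proof}

\subsection{Homogeneous approximation}
Let $\hat u_a$ be the normal controls defined by initial covectors $p_a$
depending analytically on $a\in\R^l$ near $0$, with $\hat u_0=\hat u$. We
assume that $a\mapsto E(\hat u_a)$ is an immersion. The basic case is $l=0$,
where there is only the control $\hat u$. Let $P_a^t$ and $g_i^{a,t}$ be as in
Section \ref{second}.

A \emph{graded chart} is a system of coordinates $\xi$ centered at $q=0$,
analytic in $(a,q)$, with integer weights $\omega_j\geq1$, such that the $j$-th
component of each $g_i^{a,t}$ contains only monomials of weighted degree at
least $\omega_j-1$. When the $g_i^t$ are bracket generating, the natural choice
for $l=0$ is a system of privileged coordinates \cite{Be,BS}. Put
$\delta_s\xi=(s^{\omega_j}\xi_j)_j$ and $\theta=(a,s)$. The expressions
$$X_i=s\,\delta_s^{-1}g_i^{a,t}(\delta_s\zeta),\qquad
b_i=s^{-1}\ip{p_a}{g_i^{a,t}(0)-g_i^{a,t}(\delta_s\zeta)}$$
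extend analytically to $s=0$. With $X_0=0$ they define a family (\ref{fam}) in
the state variable $\zeta$. We call $(F_0,c_0)$ the \emph{homogeneous model}.
Its equations are triangular, so every control is admissible for it. By (W),
any given ball of $L^2$ is admissible for small $\theta$.

Let $\Psi_a$ be the map $P_a^T$ read in the coordinates $\xi$. By (\ref{cost}),
for $(\theta,v)\in\mathcal D$,
\begin{equation}\label{blow}
\begin{aligned}
E(\hat u_a+sv)&=\Psi_a(\delta_sF_\theta(v)),\\
C(\hat u_a+sv)&=C(\hat u_a)+\ip{p_a}{\delta_sF_\theta(v)}+s^2c_\theta(v).
\end{aligned}
\end{equation}
The tangent space at $0$ to $a\mapsto\Psi_0^{-1}(E(\hat u_a))$ lies in $\im L$,
hence in the span of the axes of weight one. It therefore has a complement $Z$
in $\R^n$ that is invariant under the $\delta_s$. The map
$(a,\xi)\mapsto\Psi_a(\xi)$ is a local diffeomorphism from $\R^l\times Z$ onto
a neighborhood of $E(\hat u)$.

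\begin{defi}
The control $\hat u$ satisfies \emph{condition $(H)$} if it is normal and the
above data can be chosen so that:
\begin{enumerate}
\item $Z\subset F_0(L^2)$;
\item every $v\neq0$ with $F_0(v)\in Z$ satisfies $(I)$ for $F_0$, except
possibly if $F_0(v)=0$ and $c_0(v)>0$.
\end{enumerate}
\end{defi}

For instance, $(H)$ holds if the model is controllable and its only abnormal
control is $v=0$.

\begin{lem}\label{open}
Assume $(H)$. The following hold after extraction of a subsequence.
\begin{enumerate}
\item[(i)] If $\theta_k=(a_k,s_k)\to0$ with $s_k>0$, and $\zeta_k\to0$ in $Z$,
there are $w_k\to0$ with $F_{\theta_k}(w_k)=\zeta_k$.
\item[(ii)] If $x_k\to E(\hat u)$, there are $u_k\to\hat u$ with $E(u_k)=x_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $\zeta_k=0$, take $w_k=0$. Otherwise write
$\zeta_k=\delta_{\rho_k}\eta_k$ with $|\eta_k|=1$ and $\rho_k\to0^+$. We may
assume $\eta_k\to\eta\in Z$. By $(H)$, $\eta=F_0(v)$ for some $v$ satisfying
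$(I)$. Proposition \ref{index}(i) gives $v_k\to v$ with
$F_{(a_k,s_k\rho_k)}(v_k)=\eta_k$. Since
$F_{(a,s)}(\rho v)=\delta_\rho F_{(a,s\rho)}(v)$, we can take $w_k=\rho_kv_k$.

(ii) Write $x_k=\Psi_{a_k}(\xi_k)$ with $(a_k,\xi_k)\to0$ in $\R^l\times Z$.
Let $s_k\to0^+$ so slowly that $\zeta_k=\delta_{s_k}^{-1}\xi_k\to0$. Apply (i)
and put $u_k=\hat u_{a_k}+s_kw_k$.
\end{proof}

\section{Regularity of the value function and of its level sets}
\subsection{Minimizing controls}
From now on $r\geq0$ is such that \emph{every control of cost at most $r$ is
admissible}, as in \cite{T}.

\begin{lem}\label{compact}
The same is true for some $r'>r$. Every $x$ with $S(x)<r'$ is reached by a
minimizer, and $M_{\leq r}(T)$ is compact. If $S(\bar x)\leq r$,
$E(u_k)\to\bar x$ and $\limsup C(u_k)\leq S(\bar x)$, then a subsequence of
$(u_k)$ converges strongly to a minimizer ending at $\bar x$.
\end{lem}

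\begin{proof}
Controls of cost at most $r+1/k$ have a weak cluster point of cost at most $r$.
By (W) they cannot all be inadmissible, which gives $r'$. The next two
assertions follow from (W) and the weak compactness of balls. Finally, a weak
limit $u$ of a subsequence of $(u_k)$ satisfies $E(u)=\bar x$ and
$S(\bar x)\leq C(u)\leq\liminf C(u_k)$. So $u$ is a minimizer and the norms
converge, which makes the convergence strong.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{main}
Consider the analytic problem (\ref{sys}), and let $K\subset M_{\leq r}(T)$.
Assume that each minimizer ending in $K$ satisfies $(I)$ or $(H)$. Then $K$
lies in the interior of $Acc(T)$, and $S$ is continuous at every point of $K$
and subanalytic near it. In particular, if $K$ is compact and subanalytic, $S$
is continuous and subanalytic on $K$.

If all the minimizers ending at a point of $K$ satisfy $(I)$, then $S$ is
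Lipschitz near this point.
\end{thm}

Since $M_{\leq r}(T)$ is compact, we deduce:

\begin{cor}\label{levels}
If each minimizer of cost at most $r$ satisfies $(I)$ or $(H)$, then
$M_\rho(T)$ and $M_{\leq\rho}(T)$ are compact and subanalytic for all
$\rho\leq r$. If all controls are admissible and each minimizer satisfies $(I)$
or $(H)$, then $Acc(T)$ is open, $S$ is continuous with values in
$[0,+\infty]$, and $S$ is subanalytic near each point of $Acc(T)$.
\end{cor}

The results of \cite{T} correspond to the case where all the minimizers are
regular. The main step of the proof is the following.

\begin{lem}\label{local}
Let $\hat u$ be a minimizer of cost at most $r$ satisfying $(I)$ or $(H)$.
There are a neighborhood $\mathcal N$ of $\hat u$ in $L^2$ and a compact
subanalytic subset $G$ of the image of $(E,C)$, such that $(E(u),C(u))\in G$
for every minimizer $u\in\mathcal N$.
\end{lem}

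\begin{proof}[Proof of Lemma \ref{local}]
\emph{First case: $(I)$ holds.} By Proposition \ref{index}(ii), the minimizers
close to $\hat u$ have normal multipliers bounded by a constant. Lemma
\ref{bounded}, with $R^2=r'$ and no parameter, gives $G$.

\emph{Second case: $(H)$ holds.} For a minimizer $u$ close to $\hat u$, write
$E(u)=\Psi_a(\xi)$ with $\xi\in Z$, and put $s=\|u-\hat u_a\|$. Then
$\theta=(a,s)\to0$ as $u\to\hat u$. If $s>0$, put $v=(u-\hat u_a)/s$, so that
$\|v\|=1$. By (\ref{blow}), $F_\theta(v)=\delta_s^{-1}\xi\in Z$, and $v$
minimizes $c_\theta$ on its fibre of $F_\theta$. We claim that, for $u$ close
to $\hat u$, the control $v$ has a normal multiplier for $(F_\theta,c_\theta)$
bounded by a constant $\Lambda$.

If not, there are minimizers $u_k\to\hat u$ such that $v_k$ has no normal
multiplier of norm at most $k$. We may assume $v_k\wto\bar v$. By (W),
$$F_{\theta_k}(v_k)\to\zeta:=F_0(\bar v)\in Z,\qquad
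c_{\theta_k}(v_k)\to\gamma:=c_0(\bar v)+1-\|\bar v\|^2 .$$
Let us show that
\begin{equation}\label{gamma}
\gamma\leq c_0(w)\quad\text{whenever }F_0(w)=\zeta .
\end{equation}
Suppose first that $w$ satisfies $(I)$, or that $w=0$. Along a subsequence,
Proposition \ref{index}(i) or Lemma \ref{open}(i) gives $w_k\to w$ in the fibre
of $v_k$. Then $c_{\theta_k}(v_k)\leq c_{\theta_k}(w_k)$, and (\ref{gamma})
follows. For any other $w$, condition $(H)$ gives $\zeta=0$ and $c_0(w)>0$. The
case $w=0$ then yields $\gamma\leq0<c_0(w)$. This proves (\ref{gamma}).

Taking $w=\bar v$ in (\ref{gamma}) we get $\|\bar v\|=1$. Hence $v_k\to\bar v$
strongly, $\gamma=c_0(\bar v)$, and $\bar v$ minimizes $c_0$ on its fibre.
Moreover $\bar v\neq0$, and $c_0(\bar v)\leq0$ if $\zeta=0$. By $(H)$, $\bar v$
satisfies $(I)$. Proposition \ref{index}(ii) now contradicts the choice of the
$u_k$, and the claim is proved.

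Let $\Gamma$ be given by Lemma \ref{bounded} for this $\Lambda$, with $R=1$ and
$\delta$ small. Let $G$ be the union of
$\{(E(\hat u_a),C(\hat u_a)):|a|\leq\delta\}$, which takes care of $s=0$, and
of the image of $\Gamma$ under the analytic map
$$(a,s,\zeta,c)\longmapsto\big(\Psi_a(\delta_s\zeta),\;
C(\hat u_a)+\ip{p_a}{\delta_s\zeta}+s^2c\big).$$
By (\ref{blow}), $G$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\bar x\in K$, and let $\hat u$ be a minimizer ending at $\bar x$. By
Proposition \ref{index}(i) or Lemma \ref{open}(ii), every sequence tending to
$\bar x$ has a subsequence reached by controls tending to $\hat u$. Hence $S$
is upper semicontinuous at $\bar x$, and in particular $S<r'$ near $\bar x$.
Lower semicontinuity follows from Lemma \ref{compact}.

By the same lemma, the minimizers ending at $\bar x$ form a compact set. Cover
it by the interiors of finitely many neighborhoods $\mathcal N$ from Lemma
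\ref{local}, and let $G$ be the union of the corresponding sets. By continuity
and Lemma \ref{compact}, these neighborhoods contain all the minimizers ending
near $\bar x$. Thus, near $\bar x$,
$$S(x)=\min\{c:(x,c)\in G\},$$
and this function is subanalytic by (S1).

Assume finally that all the minimizers ending at $\bar x$ satisfy $(I)$, and
put $B=\{C\leq r'\}$. We claim that there is $k$ such that, for
$|x-\bar x|\leq k^{-2}$, every minimum point of $C+k|E-x|$ on $B$ ends at $x$.
Otherwise there are $x_k$ and minimum points $w_k$ with $E(w_k)\neq x_k$ and,
by comparison with $\hat u$,
$$C(w_k)+k|E(w_k)-x_k|\leq S(\bar x)+1/k .$$
By Lemma \ref{compact}, a subsequence converges to a minimizer ending at
$\bar x$, which is interior to $B$. This contradicts Lemma \ref{exact}. So
$S(x)=\min_B(C+k|E-x|)$ near $\bar x$, and this function is $k$-Lipschitz.
\end{proof}

\subsection{Examples}
In both examples $j\geq3$ is odd. The minimizer under study has a zero Hessian,
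so no condition on its index can apply.

\begin{ex}
Consider $\dot y=u$, $\dot z=h(y,z)$, where $h$ is analytic,
$h(y,0)=\alpha y^j+O(y^{j+1})$ and $\alpha\neq0$. The only minimizer ending at
$0$ is $\hat u=0$. Take $l=0$ and the weights $(1,j)$. Up to a diffeomorphism
of the target, $F_0$ is the end-point mapping of
$$\dot y=v,\qquad\dot z=\alpha y^j+\partial_zh(0)\,z .$$
It is onto since $j$ is odd, and its abnormal trajectories satisfy $y\equiv0$.
So $(H)$ holds and $S$ is subanalytic near $0$. It is not Lipschitz, because
$|z(T)|=O(\|u\|^j)$ gives $S(0,z)\geq c|z|^{2/j}$.
\end{ex}

\begin{ex}
Consider the sub-Riemannian structure $f_1=\partial_x+y^j\partial_z$,
$f_2=\partial_y$ on $\R^3$. Its abnormal minimizers are the constant controls
$(\alpha,0)$. For $\alpha\neq0$ take $\hat u_a=(\alpha+a,0)$, the weights
$(1,1,j)$ and $Z=\{\zeta_1=0\}$. Then $c_0(v)=\|v\|^2$ and, with
$y(t)=\int_0^tv_2$,
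$$F_0(v)=\Big(\int_0^Tv_1,\ \ y(T),\ \
\alpha\int_0^Ty^j\,dt-\alpha Ty(T)^j\Big).$$
This map is onto. If $F_0(v)\in Z\setminus\{0\}$, then $y\not\equiv0$ and $v$
is regular. So $(H)$ holds, and \emph{all the spheres centered at $0$ are
subanalytic}. As above, $S$ is not Lipschitz at the abnormal end-points. For
$j=2$, the flat Martinet case, no sphere is subanalytic \cite{ABCK}.
\end{ex}

\section{Abnormal minimizers with a semidefinite Hessian}
\subsection{Theorem of non-subanalyticity}
We call $\hat u$ \emph{nondegenerate} if, for some function $\varphi$ analytic
near $E(\hat u)$, it is a critical point of $C-\varphi\circ E$ with coercive
second differential. Such a control is normal. The control $0$, when
admissible, is nondegenerate. So are short normal extremals, as we check below.

\begin{thm}\label{conv}
Let $\bar x\in M_{\leq r}(T)$ be reached by a unique minimizer $\hat u$. Assume
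that $\hat u$ is nondegenerate and has an abnormal multiplier $\psi$ with
$Q_\psi\geq0$. Then $S$ is not Lipschitz near $\bar x$. If $Q_\psi\neq0$, the
graph of $S$ is not subanalytic in any neighborhood of $(\bar x,S(\bar x))$.
\end{thm}

\begin{proof}
We use the notation of Section \ref{second} and read end-points through
$(P^T)^{-1}$, so that $\bar x=0$. We may assume $\varphi(0)=0$. Put
$$\Sigma=S-S(0)-\varphi,\qquad J(v)=\|v\|^2-Q^\varphi(v),\qquad Q=Q^\psi,$$
where $\psi$ is seen as a linear function. The form $J$ is coercive, and $Q$ is
compact and equal to $Q_\psi$ on $N$. Fix a projection $\pi$ of $\R^n$ onto
$\im L$. Let $\mathcal A$ be the set of limits of sequences
$$\big(\pi x_k/s_k,\ \psi x_k/s_k^2,\ c_k\big)\quad\text{with}\quad
x_k\to0,\quad s_k\to0^+,\quad\Sigma(x_k)\leq c_ks_k^2 .$$

\begin{lem}\label{limit}
$\mathcal A=\{(Lv,Q(v),c): v\in L^2,\ c\geq J(v)\}$.
\end{lem}

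\begin{proof}[Proof of the Lemma]
The choice $x_k=E(\hat u+s_kv)$ gives one inclusion. For the other, we have
$\limsup S(x_k)\leq S(0)$. By Lemma \ref{compact} and uniqueness, $x_k$ is
reached by a minimizer $u_k$ for large $k$, and $u_k\to\hat u$. Nondegeneracy
gives $\Sigma(x_k)\geq\kappa\|u_k-\hat u\|^2$ with $\kappa>0$. So
$v_k=(u_k-\hat u)/s_k$ is bounded, and we may assume $v_k\wto v$. By Taylor's
formula,
$$\pi x_k/s_k=Lv_k+o(1),\quad\psi x_k/s_k^2=Q(v_k)+o(1),\quad
c_k\geq J(v_k)+o(1).$$
We conclude because $Lv_k\to Lv$, $Q(v_k)\to Q(v)$ and
$J(v)\leq\liminf J(v_k)$.
\end{proof}

Suppose $S$ is Lipschitz near $0$. Taking $x_k=s_k^2e$ with $\psi e=-1$, we
find a point $(0,-1,c)$ in $\mathcal A$. This contradicts $Q\geq0$ on $N$.

Suppose now that $Q_\psi\neq0$ and that the graph of $S$ is subanalytic near
$(0,S(0))$. We saw that $S(x_k)\to S(0)$ in the definition of $\mathcal A$, so
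$\mathcal A$ is definable by (S1). Equip $L^2$ with the scalar product $J$, and
let $N^\perp$ be the orthogonal of $N$. Let $A$ be the operator on $N$ such
that $Q(w,w')=J(Aw,w')$. It is compact and nonnegative, and it has infinitely
many distinct positive eigenvalues by Lemma \ref{volterra}(ii).

Fix $v_0\in N^\perp$, and define $b\in N$ by $Q(v_0,w)=J(b,w)$ for $w\in N$.
For $\lambda>0$, Lemma \ref{limit} gives
\begin{align*}
\inf\{c+\lambda z:(Lv_0,z,c)\in\mathcal A\}
&=\min_{w\in N}\,(J+\lambda Q)(v_0+w)\\
&=J(v_0)+\lambda Q(v_0)-\lambda^2\mu(\lambda),
\end{align*}
where
$$\mu(\lambda)=J\big(b,(\mathrm{Id}+\lambda A)^{-1}b\big)
=\sum_\alpha\frac{J(b_\alpha)}{1+\lambda\alpha}$$
and $b_\alpha$ is the component of $b$ in the eigenspace $\ker(A-\alpha)$. Thus
$\mu$ is definable on $(0,\infty)$. It is also meromorphic on $\mathbb C$, with
a pole at $-1/\alpha$ whenever $\alpha>0$ and $b_\alpha\neq0$. By (S2) and
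analytic continuation, $\mu(\tau^q)$ is holomorphic outside a disc. Hence only
finitely many $b_\alpha$ are nonzero.

Let $v_0$ run over a basis of the finite dimensional space $N^\perp$. We find
$\alpha>0$ and $w\in N\setminus\{0\}$ such that $Aw=\alpha w$ and $Q(v_0,w)=0$
for all $v_0\in N^\perp$. The identity $J(w,\cdot)=\alpha^{-1}Q(w,\cdot)$ then
holds on $N$ and on $N^\perp$, hence on $L^2$. By Lemma \ref{volterra}(i) it
reads
$$2w=K_\eta w,\qquad\eta=d\varphi(0)+\psi/\alpha .$$
A Volterra operator with bounded kernel has no nonzero eigenvalue, so this is a
contradiction.
\end{proof}

\subsection{Necessary and sufficient conditions}
Theorems \ref{main} and \ref{conv} give at once:

\begin{cor}\label{corank1}
Let $\bar x\in M_{\leq r}(T)$ be reached by a unique minimizer, which is
nondegenerate, of corank one, and has a nonzero Hessian. The following are
equivalent: $S$ is subanalytic near $\bar x$; $S$ is Lipschitz near $\bar x$;
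the Hessian takes both signs.
\end{cor}

\begin{ex}
Consider $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1^2-x_2^2$. The Hessian at
$u=0$ is $\int_0^T(\dot x_2^2-x_2^2)\,dt$, with $x_2\in H_0^2(0,T)$. Its index
is always finite, and is zero exactly when $T\leq\pi$. Hence $S$ is subanalytic
near $0$ \emph{if and only if} $T>\pi$.
\end{ex}

For short times the corank can be arbitrary.

\begin{cor}\label{short}
Let $\hat u$ be a normal control on $[0,T_0]$, with trajectory $\hat x$. Assume
that the vectors $g_i^t(0)$ and $[g_i^t,g_j^\sigma](0)$ span $\R^n$. For all
small $T>0$ the following are equivalent, and do not depend on $T$:
\begin{enumerate}
\item the value function in time $T$ is subanalytic near $\hat x(T)$;
\item it is Lipschitz near $\hat x(T)$;
\item all the Hessians of $\hat u_{|[0,T]}$ have infinite index.
\end{enumerate}
\end{cor}

\begin{proof}
For small $T$, every control $\hat u+w$ with $\|w\|\leq1$ is admissible and
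satisfies $|q(t)|\leq c\sqrt T\|w\|$. This includes all controls of cost at
most $C(\hat u)=O(T)$. By (\ref{cost}), for such $w$,
$$C(\hat u+w)-C(\hat u)-\ip p{q(T)}\geq(1-c'T)\|w\|^2 .$$
So $\hat u$ is nondegenerate and is the only minimizer ending at $\hat x(T)$.

By analyticity, the controls supported in any given subinterval fill $\im L$.
Hence the abnormal multipliers do not depend on $T$. Their Hessians are nonzero
for every $T$, by analyticity and Lemma \ref{volterra}(ii). If they all have
infinite index for every $T$, Theorem \ref{main} applies.

Otherwise some $Q_\psi$ has finite index on some $[0,T_1]$. By Theorem
\ref{conv}, it suffices to show that $Q_\psi\geq0$ on $[0,T]$ for small $T$. If
not, each $[0,T]$ supports some $w\in N$ with $Q_\psi(w)<0$. Truncating $w$
near $0$ and making a small correction on $[T/2,T]$, we may assume that it is
supported in $[T',T]$ with $T'>0$. Repeating this, we get infinitely many such
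$w$, supported in disjoint subintervals of $[0,T_1]$. They are
$Q_\psi$-orthogonal by Lemma \ref{volterra}(i), so the index is infinite, a
contradiction.
\end{proof}

\begin{rem}
For $\hat u=0$ the assumption says that the fields $\ad^kf_0.f_i$ and their
mutual brackets span $\R^n$ at $0$. Then, for small $T$ and small $r>0$, the
graph of $S$ over $M_{\leq r}(T)$ is subanalytic if and only if all the
Hessians of $u=0$ have infinite index. Nothing is assumed about the other
minimizers. In \cite{T} the control $u=0$ had to be regular.
\end{rem}

\subsection{Application: the sub-Riemannian distance at the origin}
Let $f_0=0$ and $T=1$, so that $S=d^2$, where $d$ is the distance to $0$. We
assume that $f_1,\dots,f_m$ are independent and bracket generating, with
constant growth vector near $0$. Privileged coordinates form a graded chart for
$\hat u=0$. The model $F_0$ is the end-point mapping of a Carnot group, with
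Lie algebra $\mathfrak g=V_1\oplus V_2\oplus\cdots$ and $V_1=\R^m$. The
distance to the identity in this group is
$\hat d(x)=\lim_{s\to0^+}d(\delta_sx)/s$; see \cite{Be}.

A \emph{singular pair} of degree $j\geq2$ consists of nonzero elements
$X\in V_1$ and $\lambda\in V_j^*$ with $\lambda([X,V_{j-1}])=0$. We attach to
it the form
$$B(Y,Y')=\lambda\big([Y,\ad_X^{j-2}Y']\big),\qquad Y,Y'\in V_1 .$$
Since $\ad_X$ is a derivation and $\lambda\circ\ad_X=0$, the form $B$ is
symmetric for odd $j$ and skew for even $j$. The pair is \emph{null} if $B=0$.
It is \emph{semidefinite} if $j$ is odd and $B$ is nonzero and semidefinite.

\begin{thm}\label{carnot}
If there is a semidefinite pair, $d$ is not subanalytic near $0$. If there is
neither a semidefinite pair nor a null pair, $d$ is subanalytic near $0$.
\end{thm}

\begin{proof}
In the group, consider the constant control $X$. The fields of Section
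\ref{second} are the left-invariant fields $e^{t\ad_X}Y$, $Y\in V_1$. If
$(X,\lambda)$ is a singular pair, then $\lambda$, extended by zero, is an
abnormal multiplier. By Lemma \ref{volterra}(i),
\begin{equation}\label{line}
2Q_\lambda(w)=\iint_{\sigma<t}\frac{(t-\sigma)^{j-2}}{(j-2)!}\,
B(w(\sigma),w(t))\,d\sigma\,dt=\int_0^1B(w^{[j-1]},w)\,dt,
\end{equation}
where $w^{[h]}$ is the $h$-th iterated primitive of $w$ from $0$. The equation
$Lw=0$ means that $\ad_X^hw^{[h+1]}(1)=0$ for all $h\geq0$. So if $j=2i+1$ we
can integrate by parts $i$ times without boundary terms:
\begin{equation}\label{odd}
2Q_\lambda(w)=(-1)^i\int_0^1B(w^{[i]},w^{[i]})\,dt .
\end{equation}

Assume that $(X,\lambda)$ is semidefinite. Then $Q_\lambda$ is semidefinite and
nonzero by (\ref{odd}). The $V_1$-component of $F_0(u)$ is $\int_0^1u$, and
$\|u\|^2-2\ip X{\int_0^1u}=\|u-X\|^2-|X|^2$. Hence $X$ is nondegenerate and is
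the only minimizer ending at $\exp X$. By Theorem \ref{conv}, applied with
$\psi=\pm\lambda$, the function $\hat d$ is not definable. By (S1), $d$ is not
subanalytic near $0$.

Assume now that no pair is semidefinite or null. The map $F_0$ is onto by
Chow's theorem. By Theorem \ref{main} and condition $(H)$ with $l=0$, it
suffices to show that all the Hessians of $F_0$ at a control $v\neq0$ have
infinite index. Suppose one of them has finite index. We shall use twice the
following remark. If $v_k\to v'$, if $\psi_k\to\psi\neq0$ are abnormal
multipliers of the $v_k$, and if their Hessians have index at most $\iota$,
then $Q_\psi$ has index at most $\iota+n$. Indeed $\psi_kd^2F_0(v_k)$ has index
at most $\iota+n$ on $L^2$, and this bound passes to the limit.

\emph{Reduction to a line.} Choose a Lebesgue point $t_0<1$ of $v$, in the
$L^2$ sense, with $X=v(t_0)\neq0$. The controls $v_h(t)=v(t_0+ht)$ tend to $X$
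in $L^2$ as $h\to0^+$. If we add $w((t-t_0)/h)$ to $v$ on $[t_0,t_0+h]$, the
end-point becomes $x'\cdot\delta_hF_0(v_h+w)\cdot x''$, where $x'$ and $x''$ do
not depend on $w$. So the $v_h$ have abnormal multipliers whose Hessians have
bounded index. By the remark, $X$ has an abnormal multiplier
$\psi\in\mathfrak g^*$ whose Hessian has finite index.

\emph{Reduction to a pair.} Put $\psi_t=\psi\circ e^{t\ad_X}$, which vanishes
on $V_1$. Let $j$ be the least degree such that $\psi_t|_{V_j}$ is not
identically zero. Choose $t_1\in[0,1)$ with
$\lambda=\psi_{t_1}|_{V_j}\neq0$. Differentiating $\psi_t|_{V_{j-1}}=0$ shows
that $(X,\lambda)$ is a singular pair. After rescaling time, the restriction of
$Q_\psi$ to variations supported in $[t_1,t_1+h]$ is the Hessian of the
multiplier $\psi_{t_1}\circ\delta_h$. As
$h^{-j}\psi_{t_1}\circ\delta_h\to\lambda$, the form $Q_\lambda$ has finite
index.

\emph{Conclusion.} If $j=2i+1$, our assumption gives $Y$ with
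$(-1)^iB(Y,Y)<0$. By (\ref{odd}), $Q_\lambda$ is negative definite on the
infinite dimensional space of the $w\in N$ with values in $\R Y$. If $j$ is
even, then $B\neq0$, and $Q_\lambda$ has infinite rank by Lemma
\ref{volterra}(ii). The controls whose moments vanish up to the step of
$\mathfrak g$ form a subspace of finite codimension in $N$. The map
$w(t)\mapsto w(1-t)$ preserves it and, by (\ref{line}), changes the sign of
$Q_\lambda$. In both cases the index is infinite, a contradiction.
\end{proof}

We say that a property holds \emph{generically} (resp. \emph{on an open set})
if it holds for all the analytic frames $(f_1,\dots,f_m)$ whose jet at $0$, of
some fixed order, lies in a dense (resp. nonempty) open set.

\begin{thm}\label{generic}
Let $n>m\geq3$.
\begin{enumerate}
\item Generically, $d$ is subanalytic near $0$ if and only if there is no
semidefinite pair of degree $3$.
\item If $n\geq m(3m-1)/2$, then generically $d$ is not subanalytic near $0$.
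\item If $n\geq m^2-m+2$, then on an open set $d$ is not subanalytic near $0$.
\item If $n\leq3m(m-1)/2$, or if $m=3$ and $n\leq11$, then on an open set $d$
is subanalytic near $0$.
\end{enumerate}
\end{thm}

\begin{proof}
Generically the growth vector is maximal near $0$ \cite{VG}, and we assume
this. A pair of degree $2$ is neither null nor semidefinite. So if
$n\leq m(m+1)/2$, Theorem \ref{carnot} shows that $d$ is subanalytic. Let now
$n>m(m+1)/2$.

Let $\mathcal F$ be the dual of the third layer of the free Lie algebra on
$V_1$. Its dimension is $\phi(m)=(m^3-m)/3$. We have $V_2=\Lambda^2V_1$, and
$W=V_3^*$ is a subspace of $\mathcal F$ of dimension
$$e=\min\big(n-m(m+1)/2,\ \phi(m)\big).$$
The step is $3$ unless $W=\mathcal F$. The map from jets to the Grassmannian
that gives $W$ is continuous, open and onto. To see this, take coordinates with
$f_i(0)=\partial_i$, and add $P_i(x)\,\partial$ to $f_i$, where the $P_i$ are
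quadratic forms and $\partial$ is a constant field. This keeps the $1$-jet and
changes $[f_a,[f_b,f_c]](0)$ by
$\partial_a(\partial_bP_c-\partial_cP_b)\,\partial$. By the Poincar\'e lemma,
every element of $\mathcal F$ occurs as such a coefficient. So we may argue on
$W$.

For a unit vector $X\in V_1$, define
$$T_X:\mathcal F\to\Lambda^2V_1^*\oplus S^2(X^\perp)^*,\qquad
T_X\lambda=\big(\lambda([X,\cdot\,]),\ Y\mapsto\lambda([Y,[X,Y]])\big).$$
For $\lambda\in W\setminus\{0\}$, the pair $(X,\lambda)$ is singular when the
first component vanishes. In that case $B(X,\cdot)=0$, and the second component
is the restriction of $B$ to $X^\perp$. Thus $\ker T_X$ consists of the
$\lambda$ that vanish on all brackets involving $X$, and it has dimension
$\phi(m-1)$. Since $\phi(m)-\phi(m-1)=m(m-1)$ is the dimension of the target,
\emph{$T_X$ is onto}.

2. Here $e\geq m(m-1)$. Fix $X$. For $W$ in a dense open set, $T_X$ is onto on
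$W$. It takes the value $(0,|\cdot|^2)$, which gives a semidefinite pair.

1. If $W=\mathcal F$ we have just found a semidefinite pair, so let the step be
$3$. By the transversality theorem, for almost every linear map
$A:\R^e\to\mathcal F$, the section $(X,y)\mapsto T_X(Ay)$, $y\neq0$, is
transverse to the zero section. Near each of its zeros it then takes values
$(0,B)$ with $B$ positive definite. Hence the $W$ with a null pair and no
semidefinite pair form a set of measure zero. This set is semialgebraic, so it
is nowhere dense. Theorem \ref{carnot} applies outside it.

3. Here $e\geq1+(m-1)(m-2)/2$. Choose $X_0$ and $\lambda_0$ with
$T_{X_0}\lambda_0=(0,|\cdot|^2)$. The map $Y\mapsto\lambda_0([Y,\cdot\,])$ is
injective on $X_0^\perp$, so the image of $X_0^\perp$ has codimension
$(m-1)(m-2)/2$ in $\Lambda^2V_1^*$. As $T_{X_0}$ is onto, there is
$W_0\ni\lambda_0$ of dimension $e$ such that
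$(X,\lambda)\mapsto\lambda([X,\cdot\,])$ is a submersion on $V_1\times W_0$ at
$(X_0,\lambda_0)$. For $W$ near $W_0$ there is then a singular pair near
$(X_0,\lambda_0)$, and its form is still positive definite on $X^\perp$.

4. Let $(Y_i)$ be an orthonormal basis of $V_1$. The \emph{trace} of
$\lambda\in\mathcal F$ is the linear form
$X\mapsto\sum_i\lambda([Y_i,[X,Y_i]])$. The trace map is $O(m)$-equivariant and
does not vanish at $\lambda_0$, so it is onto $V_1^*$. Its kernel
$\mathcal F_0$ has dimension $\phi(m)-m$. If $W\subset\mathcal F_0$, every $B$
of degree $3$ is traceless, and there is no semidefinite pair.

The same count for $X^\perp$ shows that $\mathcal F_0\cap\ker T_X$ has
dimension $\phi(m-1)-(m-1)$. The union of these spaces is a semialgebraic cone
of dimension at most $\phi(m-1)$. Its codimension in $\mathcal F_0$ is at least
$m(m-2)$. If $n\leq3m(m-1)/2$, then $e\leq m(m-2)$, so some
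$W\subset\mathcal F_0$ of dimension $e$ meets this cone only at $0$. If $m=3$
the cone is $\{0\}$, and $e\leq5=\dim\mathcal F_0$ is enough. Such a $W$ has
neither semidefinite nor null pairs. This property is open, by compactness of
the unit spheres, and Theorem \ref{carnot} concludes.
\end{proof}

\begin{rem}
In rank $3$, the dimensions $8\leq n\leq12$ were not covered by \cite{AG}. Both
behaviours occur on open sets for $8\leq n\leq11$, and non-subanalyticity is
generic for $n\geq12$. In rank $10$, the bound $384$ of \cite{AG} becomes
$145$. For $m\geq4$ there remain $m-1$ dimensions between statements 2 and 4.
The criterion of statement 1 holds there, but we do not know whether it is met
on an open set.
\end{rem}

\end{document}
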